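# SAMPLE-PATH SOLUTION OF STEADY-STATE VARIATIONAL INEQUALITIES: A SHARP ERROR LAW FOR NONDEGENERATE CHAOTIC SIMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the error of the sample-path method for a variational inequality on a polytope when a steady-state function is estimated by $R$ independent runs of length $n$, with common random numbers. The simulation is smooth and uniformly ergodic on a compact state space, and the true problem has a unique solution, at which coherent orientation holds. Suppose the simulation has Lyapunov exponent $\lambda>0$ and satisfies three nondegeneracy conditions, and let $n,R\to\infty$ with $R=o(n^2)$. Magnified by $\sqrt R$, the set of sample solutions with slowly vanishing scaled residual converges in probability to an explicit deterministic set. Each $j$-dimensional face of the critical cone contributes through the ellipsoid $\sqrt{2j\lambda}\,\Sigma^{1/2}\mathbb B$, where $\Sigma$ is the covariance that common random numbers fail to cancel. The run length does not appear. Exact solutions obey the same outer bound, and they fill the limit set when the critical cone is a line. We also find the exact first-order bias of the sample optimal value.

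## 1 INTRODUCTION

This paper finds how far the sample-path solutions of a steady-state equilibrium problem can lie from the true solution. We begin by recalling the method and explaining what the existing theory leaves open.

In the sample-path method one fixes the random numbers of a simulation, regards its output as a deterministic function of the decision $x$, and solves the resulting problem. Gürkan, Özge, and Robinson (1996, 1999) extended the method from optimization to variational inequalities, with steady-state economic equilibria among the intended applications. Under a coherent orientation condition they bounded the solution error by a multiple of the uniform error of the simulated function. Convergence of that uniform error to zero is a hypothesis of their theorem.

For a static simulation with Lipschitz outputs the uniform error has the usual Monte Carlo order. In steady state, however, a change in $x$ alters the whole trajectory, and the alteration may grow exponentially with time. We call the simulation *chaotic* in that case. Good mixing does not exclude chaos: in Section 6 the outputs at each fixed $x$ are independent and identically distributed.

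With $R$ runs of length $n$, the error at a fixed $x$ is $O((nR)^{-1/2}+n^{-1})$. We show that for smooth, uniformly ergodic, nondegenerate chaotic models on a compact state space, and for $R=o(n^2)$, the uniform error has order $R^{-1/2}$ however long the runs are. We find its constant and its shape, and transfer both to the solutions. For example, when a steady-state mean of $k$ variables has a unique maximizer, the sample optimal value exceeds the true one by

$$\sqrt{2k\lambda\Sigma/R}+o_P(R^{-1/2}).$$

Here $\lambda$ is the rate at which nearby trajectories separate. The quantity $2\Sigma$ is the long-run variance of the difference between two runs that share their random numbers but start independently.

Section 2 states the results and relates them to earlier work. Sections 3 and 4 prove upper and lower bounds for the simulated function, and Section 5 passes to solutions. Section 6 works out an example, and Section 7 discusses the scope of the results.

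## 2 VARIATIONAL INEQUALITIES AND REPLICATED SIMULATION

The following assumptions hold throughout. The set $C\subset\mathbb R^k$ is a polytope with nonempty interior. The state space $S$ is a compact convex subset of $\mathbb R^m$ with nonempty interior, or the flat torus $\mathbb R^m/\mathbb Z^m$. In both cases $|y-y'|$ denotes distance. A run is the recursion

$$Y_0(x)=y_0,\qquad Y_{t+1}(x)=\varphi(x,Y_t(x),U_{t+1}),$$

where the $U_t$ are independent and uniform on a unit cube. The map $\varphi$ and its derivative $D\varphi$ in $z=(x,y)$ are jointly continuous in $(z,u)$. The transition kernels $P_x$ have stationary laws $\pi_x$ with

$$\sup_{x,y}\|P_x^t(y,\cdot)-\pi_x\|_{TV}\le ce^{-t/c}.\tag{1}$$

The letter $c$ denotes a finite positive constant that may change from line to line.

We put $Z_t(x)=(x,Y_t(x))$. We write $\varphi^t(z)$ for the random state after $t$ steps from $z$, and $\Phi^tz=(x,\varphi^t(z))$. The output $g(z,u)\in\mathbb R^d$ is continuous, and is Lipschitz in $z$ uniformly in $u$. With independent runs indexed by $r$, define

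$$f_\infty(x)=\iint g(x,y,u)\,\pi_x(dy)\,du,\qquad f_{n,R}(x)=\frac1{nR}\sum_{r=1}^R\sum_{t=0}^{n-1}g(Z^r_t(x),U^r_{t+1}).$$

Except in Theorem 3, limits are taken along an arbitrary sequence of pairs $(n,R)$ with

$$n\to\infty,\qquad R\to\infty,\qquad R/n^2\to0.\tag{2}$$

The last condition makes initialization bias negligible. There is no upper limit on $n$ in terms of $R$. "With high probability" means with probability tending to one.

Fix $x_0\in C$ and let $\pi=\pi_{x_0}$. Neighborhoods of $x_0$ are relative to $C$. The *Lyapunov exponent* is

$$\lambda=\inf_{t\ge1}\frac1t\int E\log\|D_y\varphi^t(x_0,y)\|\,\pi(dy)\in[-\infty,\infty).$$

Next consider the *pair chain* $(Y_t,Y_t')$, which consists of two runs at $x_0$ using the same $U_t$. Start it from $\pi\otimes\pi$, write $w^{\otimes2}=ww^T$, and set

$$\Sigma=\lim_{L\to\infty}\frac1{2L}E\Big(\sum_{t<L}\big[g(x_0,Y_t,U_{t+1})-g(x_0,Y'_t,U_{t+1})\big]\Big)^{\otimes2}.\tag{3}$$

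Lemma 1 shows that this limit exists. With $\lambda^+=\max\{\lambda,0\}$ and $\mathbb B$ the closed unit ball, let

$$\mathcal E_j=\sqrt{2j\lambda^+}\;\Sigma^{1/2}\mathbb B,\qquad j=0,\dots,k.$$

**Definition 1** The simulation is *nondegenerate* at $x_0$ if the following hold.

- (N1) For some $\alpha>0$, all $x$ near $x_0$, and all $y\ne y'$,
$$E|\varphi(x,y,U)-\varphi(x,y',U)|^{-\alpha}\le c|y-y'|^{-\alpha}.$$
- (N2) For each $y\in S$ and nonzero $v\in\mathbb R^{k+m}$, there is a $t$ for which the law of $(\varphi^t(x_0,y),D\varphi^t(x_0,y)v)$ is not singular with respect to Lebesgue measure on $S\times\mathbb R^m$.
- (N3) The law $\pi$ has no atoms, and the pair chain has at most one stationary law that gives no mass to the diagonal.

Condition (N1) says that trajectories do not merge abruptly. Condition (N2) says that every direction of change affects the dynamics in a way the noise can influence. Some condition of this kind is needed, since otherwise $\varphi$ might not depend on $x$ at all. Condition (N3) is an irreducibility requirement for pairs.

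Now let $d=k$. The variational inequality asks for $x\in C$ with $0\in f_\infty(x)+N_C(x)$, where $N_C$ is the normal cone. For $\tau\ge0$ define

$$X^\tau_{n,R}=\{x\in C\mid \operatorname{dist}(0,f_{n,R}(x)+N_C(x))\le\tau/\sqrt R\}.$$

The set $X^0_{n,R}$ of exact sample solutions is nonempty by Brouwer's theorem.

At a solution $x_0$ of the true problem, the *critical cone* is $K=T_C(x_0)\cap f_\infty(x_0)^\perp$, where $T_C$ is the tangent cone. For a nonempty face $F$ of $K$, let $N_F$ be the common value of $N_K$ on the relative interior of $F$. Given a matrix $M$, the normal map $M_K=M\Pi_K+I-\Pi_K$, with $\Pi_K$ the projector on $K$, is linear on each cell $F+N_F$. It is *coherently oriented* if its determinants on these cells share one nonzero sign.

**Theorem 1** *Assume the following:*

- *a. $x_0$ is the only solution of the variational inequality defined by $f_\infty$ and $C$.*
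- *b. $f_\infty$ has a derivative $M$ at $x_0$, and $M_K$ is coherently oriented.*

*Define, with the union over the nonempty faces of $K$,*

$$\mathcal X=\bigcup_F\{v\in F\mid -Mv\in N_F+\mathcal E_{\dim F}\}.$$

*(i) For any sequence $\tau\to0$, including $\tau\equiv0$,*
$$\sup_{x\in X^\tau_{n,R}}\operatorname{dist}(\sqrt R(x-x_0),\mathcal X)\to0\quad\text{in probability.}$$

*Assume also:*

- *c. Either $\lambda\le0$, or the simulation is nondegenerate at $x_0$.*

*(ii) There is a deterministic sequence $\tau^*\to0$ such that, whenever $\tau^*\le\tau\to0$, the Hausdorff distance between $\sqrt R(X^\tau_{n,R}-x_0)$ and $\mathcal X$ tends to zero in probability.*

*(iii) If $K$ is a line, one can take $\tau^*\equiv0$.*

At an interior solution, $\mathcal X$ is the ellipsoid $\sqrt{2k\lambda^+}M^{-1}\Sigma^{1/2}\mathbb B$. Under strict complementary slackness $K$ is a subspace, and $k$ is replaced by $\dim K$. In general each cell of the normal manifold has its own noise level.

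Theorem 1 rests on the following description of the scaled error

$$W(x)=W_{n,R}(x)=\sqrt R\,(f_{n,R}(x)-f_\infty(x)).$$

**Theorem 2** *Let $x_0\in C$ and $d$ be arbitrary, and let $A$ be a $j$-dimensional affine set containing $x_0$.*

*(i) For each $\epsilon>0$ there is a neighborhood $V$ of $x_0$ such that, with high probability, $W(A\cap V)\subset\mathcal E_j+\epsilon\mathbb B$.*

*(ii) Assume hypothesis c of Theorem 1. Let $Q=Q_{n,R}\subset A\cap C$ be deterministic closed $j$-dimensional balls that converge to $\{x_0\}$ and have radii $e^{-o(n)}$. Then $W(Q)\to\mathcal E_j$ in Hausdorff distance, in probability.*

**Corollary 1** *Let $d=1$, let $x_0$ be the only maximizer of $f_\infty$ on $C$, and assume hypothesis c. Then*

$$\sqrt R\,\big(\max_Cf_{n,R}-\max_Cf_\infty\big)\to\sqrt{2k\lambda^+\Sigma}\quad\text{in probability.}$$

When $\lambda<0$ these limits vanish, and a fixed number of runs is enough if they are combined suitably.

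**Theorem 3** *Suppose $\lambda<0$. There are an integer $J$, a constant $c$, and a neighborhood $V$ of $x_0$ with the following property. For each fixed $R$, almost surely for all large $n$ and all $x\in V$, fewer than $J$ of the $R$ single-run averages differ from $f_\infty(x)$ by more than $c\sqrt{(\log n)/n}$.*

*Consequently $\limsup_n\sup_V|f_{n,R}-f_\infty|\le c/R$. If $R\ge2J$, the componentwise median of the runs has uniform error $O(\sqrt{(\log n)/n})$ on $V$.*

The median is continuous in $x$, so it supplies on $V$ the continuous convergence assumed by Gürkan et al. (1996).

We now compare these results with earlier work. King and Rockafellar (1993) obtained limit laws for solutions of sampled generalized equations. In that theory the limit is a random point that solves a linearized problem, typically with a Gaussian perturbation. Here the limit is a deterministic set, and the scale is set by the number of runs rather than the number of observations.

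For parameter-dependent recursions with fixed shocks, Duffie and Singleton (1993) proved uniform laws of large numbers under continuity and damping conditions. Santos (2010) did so under monotonicity and left nonmonotone systems for future work. Gorodetski and Kleptsyn (2021) showed that random products of $2\times2$ matrices can have exceptional parameters at which the law of large numbers for the logarithmic norm fails. Fang and Giles (2020) treat the growth of pathwise derivatives in chaotic diffusions. None of these papers determines the uniform error of a replicated chaotic simulation.

Several ideas in the proofs are borrowed. The constant $\sqrt{2j\lambda}$ has the form of the critical value for multiplicative chaos (Kahane 1985) and for polymers on trees (Derrida and Spohn 1988). Lemma 3 adapts arguments of Furstenberg and Kifer (1983) and Baxendale and Stroock (1988). The relation between free energy and overlap in Section 4 comes from directed polymers (Carmona and Hu 2002; Comets, Shiga, and Yoshida 2003). Removing one run at a time is a form of the cavity method (Mézard, Parisi, and Virasoro 1987). The difficulty particular to our problem is that $W$ is not Gaussian and has no independent branches. Since $R$ may grow arbitrarily slowly, a central limit theorem in $R$ does not control its extremes.

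## 3 UPPER BOUNDS

We first replace the outputs by martingale differences. Let $\bar g(z)=Eg(z,U)$. Comparing $E\bar g(Z_t(x))$ at two parameters and using (1) gives

$$|f_\infty(x)-f_\infty(x')|\le e^{ct}|x-x'|+ce^{-t/c}\qquad(t\ge1).$$

Hence $f_\infty$ is Hölder continuous. By (1), the function $h(z)=\sum_{t\ge0}[E\bar g(\Phi^tz)-f_\infty(x)]$ is continuous. So is

$$\psi(z,u)=g(z,u)-f_\infty(x)+h(x,\varphi(z,u))-h(z),$$

and $E\psi(z,U)=0$. Along any run, sums of $g-f_\infty$ and of $\psi$ differ by a bounded amount.

This yields a crude bound. For a constant $c_*$ depending only on the model,

$$\sup_C|W_{n,R}|\le c_*\quad\text{with high probability.}\tag{4}$$

Indeed, $f_{n,R}$ has Lipschitz constant at most $e^{cn}$, so up to $o(1)$ it suffices to check a net of $e^{cn}$ points. At each of them Azuma's inequality gives $P(|R^{-1/2}\sum_{r,t}\psi|>bn)\le 2de^{-b^2n/c}$. Take $b$ large.

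Next we remove the noise that all parameters share. For a block length $L$, define the following functions of $U_1,\dots,U_L$:

$$H(z)=\sum_{t<L}\psi(\Phi^tz,U_{t+1}),\qquad\Psi(z)=H(z)-\int H(x_0,y)\,\pi(dy).$$

Let $\Psi^r_i(x)$ be $\Psi(Z^r_{iL}(x))$ evaluated with $U^r_{iL+1},\dots,U^r_{(i+1)L}$, and let $N=\lfloor n/L\rfloor$. The subtracted integrals do not depend on $x$. Over different blocks and runs they are independent, bounded, and centered. Thus for fixed $L$ and any deterministic $0\le i_0\le N$,

$$nW_{n,R}(x)=i_0L\,W_{i_0L,R}(x)+\frac1{\sqrt R}\sum_{r=1}^R\sum_{i=i_0}^{N-1}\Psi^r_i(x)+O_P(\sqrt n+\sqrt R)\tag{5}$$

uniformly in $x$. The first term on the right is zero if $i_0=0$. The remainder is $o_P(n)$ by (2).

**Lemma 1** *The limit (3) exists, and $L^{-1}E\Psi(x_0,y)^{\otimes2}\to\Sigma$ uniformly in $y$ as $L\to\infty$.*

*Proof.* Take a two-sided stationary run at $x_0$. Put $\psi_t=\psi(x_0,Y_t,U_{t+1})$ and $\psi_{t,\ell}=E[\psi_t\mid U_{t-\ell+1},\dots,U_{t+1}]$. By martingale convergence, $\psi_{t,\ell}\to\psi_{t,\infty}$ in $L^2$ as $\ell\to\infty$, uniformly in $t$ by stationarity. Let $\Sigma'=E(\psi_t-\psi_{t,\infty})^{\otimes2}$.

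The variable $\Psi(x_0,y)$ is the sum over $t<L$ of the orthogonal terms $\psi(\Phi^t(x_0,y),U_{t+1})-\psi_{t,t}$. If $\ell$ is large and $t\ge\ell$, replacing $\psi_{t,t}$ by $\psi_{t,\ell}$ changes such a term little in $L^2$. The new term is a bounded function of the state at time $t-\ell$ and of later random numbers. By (1), its second moment tends to $E(\psi_0-\psi_{0,\ell})^{\otimes2}$ as $t\to\infty$, uniformly in $y$. Letting $\ell\to\infty$ shows that $L^{-1}E\Psi(x_0,y)^{\otimes2}\to\Sigma'$ uniformly.

Finally,

$$\int E\Psi(x_0,y)^{\otimes2}\pi(dy)=\frac12\iint E\big(H(x_0,y)-H(x_0,y')\big)^{\otimes2}\pi(dy)\pi(dy').\tag{6}$$

Hence the limit (3) exists and equals $\Sigma'$. ∎

Write $q(\theta)=\frac12\theta^T\Sigma\theta$. Lemma 1, continuity, and Taylor's formula give the following. Given $\theta$ and $\epsilon>0$, for every sufficiently large $L$ there is a neighborhood $V$ of $x_0$ such that, for large $R$,

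$$E\exp\big(\langle\theta,\Psi(z)\rangle/\sqrt R\big)\le\exp\big(L(q(\theta)+\epsilon)/R\big),\qquad z\in V\times S.\tag{7}$$

The worst-case growth rate of derivatives can exceed $\lambda$, so the net used for (4) is too fine to give the right constant. We show instead that at each point of a coarser net only a bounded number of runs expand too fast. Call a run *$\rho$-sensitive at $x$* if $|Z_t(x')-Z_t(x)|>1/n$ for some $t\le n$ and some $x'\in C$ with $|x'-x|\le\rho$.

**Lemma 2** *Let $a>\lambda$ and $a\ge0$. There are $p\in(0,1]$ and a neighborhood $V$ of $x_0$ such that, for all $x\in V$ and $\rho>0$, a run is $\rho$-sensitive at $x$ with probability at most $cn^3(\rho e^{an})^p$.*

*Proof.* Choose $\ell$ and $b$ with $\int E\max\{\log\|D_y\varphi^\ell(x_0,y)\|,-b\}\,\pi(dy)<a\ell$. By submultiplicativity and (1), a sufficiently large multiple $L$ of $\ell$ satisfies

$$\sup_yE\max\{\log\|D_y\varphi^L(x_0,y)\|,-bL/\ell\}<aL.$$

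Let $\Lambda(z)=\sup_{|z'-z|\le\delta}\|D_y\varphi^L(z')\|$. For small $\delta$ and $V$, the inequality persists uniformly on $V\times S$ with $\Lambda(z)$ in place of the norm. The truncated logarithm is bounded, so Taylor's formula gives $E\Lambda(z)^p\le e^{paL}$ for small $p$.

Set $B_0=1$ and $B_{i+1}=\Lambda(Z_{iL}(x))B_i+c$, using the random numbers of block $i$. Let $B=\max_{iL\le n}B_i$. If $\rho B\le\delta$ and $|x'-x|\le\rho$, the mean value inequality and induction give $|Z_{iL}(x')-Z_{iL}(x)|\le\rho B_i$. Within a block, distances grow by a bounded factor. A sensitive run therefore has $cn\rho B\ge1$.

Since $EB_{i+1}^p\le e^{paL}EB_i^p+c$, we have $EB^p\le cn^2e^{pan}$. Markov's inequality finishes the proof. ∎

Take a $\rho$-net of $A\cap V$ with at most $c\rho^{-j}$ points. By independence of the runs, the probability that some net point has $J$ or more $\rho$-sensitive runs is at most

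$$c\rho^{-j}\big[cRn^3(\rho e^{an})^p\big]^J.\tag{8}$$

*Proof of Theorem 2(i).* Optimizing over the length of $\theta$ shows that

$$\mathcal E_j=\{w\mid\langle\theta,w\rangle\le q(\theta)+j\lambda^+\text{ for all }\theta\}.$$

By compactness, finitely many of these inequalities, slightly relaxed, confine $w$ to any given neighborhood of $\mathcal E_j$. It thus suffices to find, for each $\theta$ and $\epsilon>0$, a neighborhood $V$ such that with high probability

$$\sup_{A\cap V}\langle\theta,W\rangle\le q(\theta)+j\lambda^++(2j+3)\epsilon.$$

Take $a=\lambda^++\epsilon$ and $\rho=e^{-(a+\epsilon)n}$. For a large fixed $J$, the bound (8) tends to zero. With high probability, then, the value of $W$ at any point of $A\cap V$ is within $c\sqrt R\,(1/n+J/R)=o(1)$ of its value at the nearest net point.

By (7) and a union bound, with probability at least $1-ce^{-\epsilon n}$ every net point satisfies

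$$\frac1{\sqrt R}\sum_{r}\sum_{i<N}\langle\theta,\Psi^r_i(x)\rangle\le n\big[q(\theta)+j(\lambda^++2\epsilon)+2\epsilon\big].$$

Now apply (5) with $i_0=0$. ∎

*Proof of Theorem 3.* In (8) take $a=0$, $j=k$, $J>k/p$, and $\rho=n^{-b}$. For large $b$ the bound is summable in $n$, and $f_\infty$ varies by at most $c/n$ over distance $\rho$. By Azuma's inequality, outside events of summable probability every run is accurate to $c\sqrt{(\log n)/n}$ at every net point. A run that is not sensitive at the net point nearest to $x$ is then also accurate at $x$. The Borel–Cantelli lemma gives the first assertion. The others follow because $g$ is bounded and, for $R\ge2J$, a majority of the runs are accurate. ∎

## 4 LOWER BOUNDS

If $j=0$ or $\lambda\le0$, then $\mathcal E_j=\{0\}$ and Theorem 2(ii) follows from part (i). In this section we therefore assume that $j\ge1$, that $\lambda>0$, and that the simulation is nondegenerate. We first study pairs of trajectories.

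**Lemma 3** *(i) Let $0<a<\lambda$. There are $p>0$, $L_0$, $c_0$, and a neighborhood $V$ of $x_0$ such that, for every multiple $L$ of $L_0$ and all distinct $z,z'\in V\times S$,*

$$E|\Phi^Lz-\Phi^Lz'|^{-p}\le e^{-paL}|z-z'|^{-p}+c_0.\tag{9}$$

*(ii) For each $\delta>0$, $L^{-1}E(\Psi(x_0,y)-\Psi(x_0,y'))^{\otimes2}\to2\Sigma$ uniformly over $|y-y'|\ge\delta$.*

*Proof.* (i) The distance $|\Phi z-\Phi z'|$ dominates both $|x-x'|$ and a constant multiple of $|\varphi(x,y,U)-\varphi(x,y',U)|$. Hence, for parameters near $x_0$, (N1) gives

$$E|\Phi z-\Phi z'|^{-\alpha}\le c|z-z'|^{-\alpha}.\tag{10}$$

By Fatou's lemma, $E|D\Phi(z)v|^{-\alpha}\le c$ for unit vectors $v$, first at interior points and then at boundary points. It follows that $\chi(y,v)=E\log|D\Phi(x_0,y)v|$ is continuous. It also follows that the state and the normalized tangent vector form a Feller chain on a compact space.

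Fix $a'\in(a,\lambda)$. We claim that for some $L_0$,

$$E\log|D\Phi^{L_0}(x_0,y)v|\ge a'L_0\quad\text{for all }y\text{ and all unit }v.\tag{11}$$

Suppose not. Then for every $L$ some $L$-step mean occupation measure of this chain integrates $\chi$ to less than $a'$. A weak limit of these measures is stationary, and one of its ergodic components integrates $\chi$ to at most $a'$. The state marginal of that component is $\pi$.

Let $\mathcal V(y)$ be the linear space of those $v$ for which $\limsup_tt^{-1}\log|D\Phi^t(x_0,y)v|\le a'$ almost surely. By Birkhoff's theorem, $\mathcal V(y)\ne\{0\}$ for $\pi$-almost every $y$. Let $S_0$ be the set of $y$ for which $\mathcal V(y)$ does not contain $\{0\}\times\mathbb R^m$. Since $a'<\lambda$, the subadditive ergodic theorem gives $\pi(S_0)=1$.

We can thus choose $y$ and a nonzero $v=(v_x,v_y)\in\mathcal V(y)$ such that the run from $y$ almost surely stays in $S_0$. By the Markov property, $(v_x,D\varphi^t(x_0,y)v)\in\mathcal V(\varphi^t(x_0,y))$ almost surely. For $y'\in S_0$, the set $\{w\mid(v_x,w)\in\mathcal V(y')\}$ is empty or a proper affine subset of $\mathbb R^m$. By Fubini's theorem the law in (N2) is therefore singular for every $t$. This contradiction proves (11).

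The logarithms in (11) have a uniformly bounded two-sided exponential moment. For small $p\in(0,\alpha)$ we get

$$E|D\Phi^{L_0}(x_0,y)v|^{-p}\le e^{-pa'L_0+cp^2}<e^{-paL_0}.$$

Let $v$ be the unit direction from $z$ to $z'$. As $|z-z'|$ and $|x-x_0|$ tend to zero, the ratio $|\Phi^{L_0}z-\Phi^{L_0}z'|/|z-z'|$ differs from $|D\Phi^{L_0}(x_0,y)v|$ by a uniformly vanishing amount. By (10), its $(-p)$th power is uniformly integrable. This gives (9) for $L=L_0$ and close pairs, with no additive constant. For the remaining pairs, (10) bounds the left side of (9) by a constant. Iterating and summing a geometric series gives (9) with $c_0$ independent of $L$.

(ii) By orthogonality, the matrix in question is the integral of the continuous function

$$\Delta(y,y')=E(\psi(x_0,y,U)-\psi(x_0,y',U))^{\otimes2}$$

against the $L$-step mean occupation measure of the pair chain. By (9) and (10), $E|Y_t-Y_t'|^{-p}$ is bounded uniformly over $t$ and over initial pairs at distance at least $\delta$. Every weak limit of these occupation measures is therefore stationary and gives no mass to the diagonal. By (N3) the limit is unique, so the matrices converge uniformly to a common limit. Since $\pi$ has no atoms, integration against $\pi\otimes\pi$ and (6) identify that limit as $2\Sigma$. ∎

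*Proof of Theorem 2(ii).* The points $\Sigma\theta$ with $q(\theta)<j\lambda$ are dense in $\mathcal E_j$. In view of part (i), it suffices to fix such a $\theta$ and show that $\operatorname{dist}(\Sigma\theta,W(Q))\to0$ in probability. Write $q=q(\theta)$.

We shall reweight the uniform law on $Q$ toward parameters with large output in direction $\theta$. The total weight grows at the full rate $q$ as long as two parameters drawn from the reweighted law have separated trajectories. Growth at that rate in turn keeps the law spread out enough for them to separate.

*Step 0: constants.* Choose $a_1<a<\lambda$ with $q<ja_1$. Take $p,L_0,c_0$ from Lemma 3 and set $c_1=1+2c_0/(1-e^{-pa_1})$. Let $\eta\in(0,1)$ be arbitrary, and make the following choices in order.

- Take $\beta\in(0,\eta]$ with $\|\theta\|_1\beta\le ja_1\eta/2$. Put $b=\beta/(1+\|\Sigma\|)$ and $\kappa=b\beta/4$.
- Take $\epsilon\in(0,\eta]$ such that $\epsilon_1=(3+2q)\epsilon<\frac12\min\{\kappa,ja_1\eta\}$.
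- Take $\delta>0$ with $c_1\delta^p\le\epsilon^2$.
- Take a large multiple $L$ of $L_0$ and then a small neighborhood $V$, so that (9) holds, (7) holds for the $2d$ vectors $\theta\pm be_l$, and

$$E\langle\theta,\Psi(z)-\Psi(z')\rangle^2\ge4L(q-\epsilon)\quad\text{for }z,z'\in V\times S,\ |z-z'|\ge\delta.\tag{12}$$

Here the $e_l$ are the coordinate vectors. Inequality (12) is available by Lemma 3(ii), applied with $\delta/2$, and continuity. Eventually $Q\subset V$. In Steps 1–4, $c$ may depend on all these choices.

Put $i_0=\lceil\eta N\rceil$. List the pairs $(i,r)$ with $i_0\le i<N$ and $1\le r\le R$ in lexicographic order, and call them stages $1,\dots,\bar s$. Let $\mathcal F_s$ be generated by all blocks with $i<i_0$ and by the blocks of the first $s$ stages. Let $G_s(x)$ be the sum of $R^{-1/2}\Psi^r_i(x)$ over the first $s$ stages, and put $t_s=sL/R\le n$. With $\nu$ the uniform law on $Q$, define

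$$I_s=\int e^{\langle\theta,G_s\rangle}d\nu,\qquad d\nu_s=I_s^{-1}e^{\langle\theta,G_s\rangle}d\nu.$$

If stage $s+1$ is $(i,r)$, define the *overlap*

$$\omega_s=(\nu_s\otimes\nu_s)\{(x,x'):|Z^r_{iL}(x)-Z^r_{iL}(x')|<\delta\}.$$

Write $\omega_s=\omega_s'+\omega_s''$, where $\omega_s'$ counts the pairs with $|x-x'|\ge e^{-a_1iL}$ and $\omega_s''$ counts the others.

*Step 1: growth of the total weight.* The function $\zeta=\langle\theta,G_{s+1}-G_s\rangle$ is bounded by $c/\sqrt R$ and has conditional mean zero at each $x$. We have

$$\log\frac{I_{s+1}}{I_s}=\int\zeta\,d\nu_s+\frac14\iint(\zeta(x)-\zeta(x'))^2\,d\nu_s\,d\nu_s+O(R^{-3/2}).$$

By (12), for large $R$ the expectation of this given $\mathcal F_s$ is at least $(L/R)[q(1-\omega_s)-2\epsilon]$. The increments of $\log I_s$ are bounded by $c/\sqrt R$, so its martingale part has variance at most $cn$. By Doob's inequality, with high probability

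$$\log I_s\ge qt_s-3\epsilon n-\frac{qL}R\sum_{s'<s}\omega_{s'}\quad\text{for all }s\le\bar s.\tag{13}$$

*Step 2: distant parameters rarely overlap.* Fix $s$, let stage $s+1$ be $(i,r)$, and condition on all runs other than $r$. Let $\mu_0$ be the probability law obtained by reweighting $\nu$ with only their contributions to $\langle\theta,G_s\rangle$. This law is independent of run $r$.

For $l\le i$, obtain $\mu_l$ by also including the contributions of blocks $i_0,\dots,l-1$ of run $r$. Then $\mu_i=\nu_s$, the law $\mu_l$ is determined by the first $l$ blocks of run $r$, and $d\mu_{l+1}/d\mu_l\le e^{c/\sqrt R}$. Set

$$\Gamma_l=\iint_{|x-x'|\ge e^{-a_1iL}}|Z^r_{lL}(x)-Z^r_{lL}(x')|^{-p}\,d\mu_l\,d\mu_l.$$

By (9), for large $R$,

$$E\Gamma_{l+1}\le e^{2c/\sqrt R}\big(e^{-paL}E\Gamma_l+c_0\big)\le e^{-pa_1L}E\Gamma_l+2c_0.$$

Since $\Gamma_0\le e^{pa_1iL}$, it follows that $E\Gamma_i\le c_1$. Hence $E\omega_s'\le c_1\delta^p\le\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$,

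$$\frac LR\sum_{s<\bar s}\omega_s'\le\epsilon n.\tag{14}$$

*Step 3: atypical outputs carry little weight.* Let

$$T_s=\{x\in Q\mid\|G_s(x)-t_s\Sigma\theta\|_\infty\le\beta n\}.$$

For $\theta'=\theta\pm be_l$, inequality (7) shows that $\int\exp[\langle\theta',G_s\rangle-t_s(q(\theta')+\epsilon)]\,d\nu$ is a nonnegative supermartingale starting at one. With high probability all $2d$ of these stay below $e^{\epsilon n}$.

At a point where $\pm(G_s-t_s\Sigma\theta)_l>\beta n$, we have

$$\langle\theta,G_s\rangle\le\langle\theta',G_s\rangle\mp bt_s(\Sigma\theta)_l-b\beta n.$$

Also $q(\theta')\le q\pm b(\Sigma\theta)_l+b\beta/2$. Summing over $l$ and the two signs, we obtain with high probability, for all $s$,

$$\int_{Q\setminus T_s}e^{\langle\theta,G_s\rangle}d\nu\le2d\,e^{qt_s-2\kappa n+2\epsilon n}\le e^{qt_s-\kappa n}.\tag{15}$$

*Step 4: induction.* Suppose that (13)–(15) hold and $n$ is large. We claim that

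$$\log I_s\ge qt_s-\epsilon_1n\quad\text{for all }s\le\bar s.\tag{16}$$

This is clear for $s=0$. Whenever it holds at $s$, (15) gives $\nu_s(Q\setminus T_s)\le e^{-\kappa n/2}$. Since $\langle\theta,\Sigma\theta\rangle=2q$, on $T_s$ we also have

$$d\nu_s/d\nu\le\exp\big[qt_s+(\|\theta\|_1\beta+\epsilon_1)n\big].$$

Let stage $s+1$ be $(i,r)$, so that $iL\ge t_s+\eta n-2L$. The radius of $Q$ is $e^{-o(n)}$, so any ball of radius $e^{-a_1iL}$ has $\nu$-measure at most $\exp[-ja_1(t_s+\eta n)+o(n)]$. Therefore

$$\omega_s''\le e^{-\kappa n/2}+\exp\big[(q-ja_1)t_s+(\|\theta\|_1\beta+\epsilon_1-ja_1\eta)n+o(n)\big].$$

By Step 0, the coefficients of $t_s$ and $n$ are both negative. Thus $\omega_s''\le\epsilon$ for large $n$, uniformly in $s$. If (16) holds at $0,\dots,s$, then (13) and (14) give

$$\log I_{s+1}\ge qt_{s+1}-3\epsilon n-2q\epsilon n,$$

which is (16) at $s+1$.

*Step 5: conclusion.* By (15) and (16), $T_{\bar s}$ is nonempty. Take $x\in T_{\bar s}$ and apply (5). The double sum there, with its factor $R^{-1/2}$, is $G_{\bar s}(x)$, and $t_{\bar s}=(1-\eta)n+O(L)$. The first term is bounded by (4), used with run length $i_0L$. With probability at least $1-\eta-o(1)$ we have therefore found $x\in Q$ with

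$$|W(x)-\Sigma\theta|\le\big(c_*+|\Sigma\theta|+\sqrt d+1\big)\eta.$$

Since $\eta$ was arbitrary, the proof is complete. ∎

## 5 FROM FUNCTIONS TO SOLUTIONS

We use two facts about polyhedral sets. The first is the reduction lemma (Dontchev and Rockafellar 2009, Lemma 2E.4). For $(v,v^*)$ near $(0,0)$,

$$v^*-f_\infty(x_0)\in N_C(x_0+v)\iff v^*\in N_K(v).$$

The second is that a coherently oriented $M_K$ is a homeomorphism (Robinson 1992). In particular $0\in Mv+N_K(v)$ only for $v=0$. The graph of $N_K$ is a closed cone, so

$$|v|\le c\operatorname{dist}(0,Mv+N_K(v))\qquad(v\in K).\tag{17}$$

Since $N_F\subset N_K(v)$ for $v\in F$, this also shows that $\mathcal X$ is compact.

*Proof of Theorem 1.* Work on the event (4), with $\tau\le1$. Points of $X^\tau_{n,R}$ have residual $O(R^{-1/2})$ in the true problem. By compactness and hypothesis a, they converge uniformly to $x_0$. For $x$ near $x_0$ and $v=\sqrt R(x-x_0)$, the reduction lemma shows that $x\in X^\tau_{n,R}$ exactly when $v\in K$ and

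$$\operatorname{dist}\big(0,\sqrt R(f_\infty(x)-f_\infty(x_0))+W(x)+N_K(v)\big)\le\tau.\tag{18}$$

Here $\sqrt R(f_\infty(x)-f_\infty(x_0))=Mv+o(1)|v|$. By (4) and (17), the vectors $v$ arising from $X^\tau_{n,R}$ are uniformly bounded.

(i) Such a $v$ lies in the relative interior of some face $F$, where $N_K(v)=N_F$. Apply Theorem 2(i) to each of the finitely many sets $x_0+\operatorname{span}F$. Then (18) shows that $\operatorname{dist}(-Mv,N_F+\mathcal E_{\dim F})\to0$ in probability, uniformly over these $v$. The sets $F$ and $N_F+\mathcal E_{\dim F}$ are closed, so compactness gives (i).

(ii) Let $\bar v\in F$ satisfy $-M\bar v=v^*+w$ with $v^*\in N_F$ and $w\in\mathcal E_{\dim F}$. Given $\epsilon>0$, choose a ball $B\subset F$ of dimension $\dim F$ lying within $\epsilon$ of $\bar v$. For large $R$, the ball $Q=x_0+B/\sqrt R$ lies in $C$, and by (2) Theorem 2(ii) applies to it. With high probability some $x\in Q$ has $|W(x)-w|\le\epsilon$. At this $x$ the left side of (18) is at most $(1+\|M\|)\epsilon+o(1)$.

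Apply this to a finite net of $\mathcal X$. For each fixed $\tau\in(0,1]$, with high probability every point of $\mathcal X$ is within $\tau$ of $\sqrt R(X^\tau_{n,R}-x_0)$. A diagonal argument gives the same statement for some sequence $\tau^*\to0$. The sets $X^\tau_{n,R}$ increase with $\tau$, so (ii) follows from this and (i).

(iii) Let $K$ be spanned by a unit vector $e$. Then $\mu=\langle e,Me\rangle\ne0$, and $\mathcal X=\{se:|\mu s|\le\sigma\}$ with $\sigma=(2\lambda^+e^T\Sigma e)^{1/2}$. By (18), the point $x=x_0+se/\sqrt R$ is an exact solution precisely when $s$ is a zero of a continuous function of the form $\mu s+\langle e,W(x)\rangle+o(1)$.

If $|\mu\bar s|<\sigma$, Theorem 2(ii) shows that with high probability this function takes both signs in any fixed small interval around $\bar s$. It then has a zero there. If $\sigma=0$, Theorem 2(i) gives a sign change around zero. A finite net of $\mathcal X$ completes the proof. ∎

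*Proof of Corollary 1.* By (4), the sample maximizers converge to $x_0$ in probability. Since $f_{n,R}\le f_\infty(x_0)+W/\sqrt R$, Theorem 2(i) gives the upper bound.

For the lower bound, choose a $k$-dimensional ball $Q\subset C$ whose radius and distance from $x_0$ are of order $e^{-\sqrt n}$. By Hölder continuity, $\sqrt R\sup_Q|f_\infty-f_\infty(x_0)|\to0$. Now apply Theorem 2(ii). ∎

## 6 APPLICATION: A MODEL WITH INDEPENDENT OUTPUTS

In this section we compute the limit for a model in which every constant is explicit. Let $S=\mathbb R/\mathbb Z$, $C=[1/4,3/4]$, and $x_0=3/5$. Define

$$\varphi(x,y,u)=T_x(y+u),\qquad T_x(w)=2w+\frac1\pi\sum_{l\ge1}\frac{x^l}l\sin2\pi lw,$$

$$g(x,y,u)=x-x_0+\cos2\pi(y+u).$$

In these formulas $\pi$ is the usual constant. For each $x$, the phases $w_t=Y_t+U_{t+1}$ are independent and uniform. Thus (1) holds, the outputs are independent and identically distributed, and $f_\infty(x)=x-x_0$.

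The map $T_x$ is the action on the circle of the Blaschke product $\zeta(\zeta-x)/(1-x\zeta)$. This product fixes the origin, so $T_x$ preserves Lebesgue measure. Two runs started independently and uniformly are therefore independent at each fixed time, which gives $\Sigma=1/2$. Also

$$T_x'(w)=\frac{2(1-x\cos2\pi w)}{|1-xe^{2\pi iw}|^2}>1,\qquad\lambda=\int_0^1\log T_{x_0}'=\log\Big(1+\sqrt{1-x_0^2}\Big)=\log\frac95.$$

We now check nondegeneracy. For $s\notin\mathbb Z$, the function $D_s(w)=T_x(w+s)-T_x(w)$ is analytic and has mean $2s$. It is nonconstant because its first Fourier coefficient is nonzero.

*(N1).* Nearby pairs move apart, since $T_x'>1$. For $s$ bounded away from $\mathbb Z$, the $D_s$ form a compact family of nonconstant analytic functions. Hence the set where $D_s$ is within $\epsilon$ of an integer has measure at most $c\epsilon^{1/c}$, uniformly. This gives the required negative moment.

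*(N2).* After one step, the state component of the tangent vector is $v_1(w_0)=T_x'(w_0)v_y+\partial_xT_x(w_0)v_x$. Its first harmonic is nonzero when $v\ne0$. The map from $(w_0,w_1)$ to the state and tangent component after two steps has Jacobian $\pm T_x'(w_1)^2v_1'(w_0)$, which is nonzero almost everywhere.

*(N3).* The difference of the two states is a Markov chain that moves from $s$ to $D_s(w)$ with $w$ uniform. Its stationary law determines that of the pair. Locally uniformly in $s\ne0$, its transition law dominates a positive multiple of Lebesgue measure near $2s$. So the support of a stationary law with no mass at zero contains an interval and is invariant under doubling. The support is thus the whole circle, and the law charges every set of positive length. No two such laws are mutually singular, so there is at most one.

Theorem 1(iii) now applies. The exact solutions of the sample problem satisfy

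$$\sqrt R\,\big(X^0_{n,R}-\tfrac35\big)\to\Big[-\sqrt{\log(9/5)},\ \sqrt{\log(9/5)}\Big]\approx[-0.767,\,0.767]$$

in Hausdorff distance, in probability.

If $T_x$ is replaced by the identity, the output process at each $x$ keeps the same law, but the sample problem has a single solution with error of order $(nR)^{-1/2}$. The two simulations differ only in how they couple different values of $x$.

The same verification of (N1)–(N3) works in any dimension $k$ for $T_x(w)=2w+\sum_{l\le k}x_l\sin(2\pi lw)/(2\pi l)$, on a polytope where $x_1\ne0$ and $\|x\|_1<1$.

## 7 CONCLUSIONS

For smooth, uniformly ergodic, nondegenerate chaotic simulations on a compact state space, we have found the first-order error of the sample-path method in the regime (2). It depends on the number of runs, the Lyapunov exponent, the covariance left by common random numbers, and the linearized problem on the faces of the critical cone. Longer runs do not reduce it. When the exponent is negative, the median of a fixed number of runs is locally uniformly consistent.

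The results have three limits. First, unless the critical cone is a line, we have shown that $\mathcal X$ is filled by points with residual $o(R^{-1/2})$, and we have not shown that exact solutions fill it. Second, unbounded state spaces and discontinuous dynamics are not covered. Third, the lower bounds concern the method as it is defined, over a continuum of decisions, and they use exponentially fine changes in $x$. On a preassigned grid of $G\ge2$ points, Azuma's inequality bounds the error by $O_P(\sqrt{(\log G)/(nR)}+1/n)$. In a chaotic model, limiting the resolution of the search is therefore a way to recover the benefit of long runs.
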